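# One Shot Suffices: Equal-Memory Quantum Advantage for Post-Training Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ichikawa and Mishima showed that a quantum memory improves on shared-sign one-bit quantization when deployment contexts prefer different signs, provided that enough fresh copies of the memory are measured. At equal memory, their advantage was established for one family of rows of length two. We remove the shot requirement. For any weight distribution with a continuous positive density and finite variance, we prove that sign disagreement is necessary and sufficient for a single qubit, measured once, to lower the expected risk of the shared-sign format. For rows of length at least three and positive definite covariances, disagreement occurs unless the covariances are all proportional or all diagonal. We then remove all restrictions on the classical competitor. Unless the covariances are proportional, $B-1$ bits and one qubit beat every $B$-bit classical code by a fixed factor for all large $B$. For generic covariances this holds for every $B\ge1$. Finally, for a broad two-context family, one qubit per weight gives a single-shot gain proportional to the row length.

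## 1 Introduction

Post-training quantization (PTQ) replaces a weight row $w\in\mathbb R^M$ by a short description and measures the error in the metric of the activation covariance. If a layer serves $K$ contexts with covariances $\Sigma_1,\dots,\Sigma_K$, the best description can depend on the context, but it must be stored before the context is known. A quantum memory postpones part of this choice, because the measurement can be selected later.

Ichikawa and Mishima [1] developed this idea as Quantum Random Access Quantization (QRAQ). Their main theorem compares QRAQ with a shared sign vector carrying one signed scale per context. With unlimited copies, the gap $\Delta^\infty$ is positive exactly when the contexts have no common optimal sign vector, their condition (D1). With $S$ copies, the gap survives if $S$ exceeds a threshold inversely proportional to $\Delta^\infty$, their condition (D2).

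Two questions remain. First, $S$ copies cost at least $S$ qubits per weight, while $K$ bits per weight already store every context's signs. The equal-memory result in [1] covers only $M=K=2$, one covariance family, and anisotropy above $0.618$. Second, the competitor is one particular classical format. We show that classical bits with public randomness reproduce the QRAQ risk, so a separation from all classical codes needs a different scheme.

We start from the best classical encoder, store one of its bits in a qubit, and slightly rotate the measurement axis in one context. A rotation by $\theta$ costs $O(\theta^2)$ on rows where the contexts agree. Rows near a decision boundary on which the contexts disagree gain more than any constant multiple of $\theta^2$ in total. Most of the work is to prove that such boundaries must exist and, for unrestricted codes, that there are many of them.

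> **Main takeaway**
>
> | | QRAQ [1] | This paper |
> |---|---|---|
> | Shots | above a threshold | one |
> | Hypothesis | (D1) and (D2) | (D1) at some row; exceptions classified |
> | Competitor | shared signs | shared signs, and also every classical code |
> | Risk | fixed row | averaged over rows |

Our contributions are the following.

- We prove that the existence of an ideal gap is equivalent to a single-shot advantage in expectation (Theorem 1), and we determine the covariances for which it occurs (Theorem 2).
- We prove an equal-memory separation from all classical codes, with a relative gap that persists as the bit budget grows (Theorem 3).
- With one qubit per weight and a single scale, we obtain a width-independent relative gain under arbitrarily weak anisotropy (Theorem 4).

Formal statements and proofs are in Appendix A.

## 2 Related Work

**Random access codes.** The strategy of storing one randomly chosen bit is standard in the study of random access codes with shared randomness [2]. Proposition 1 uses it with importance weighting. Pereira Alves, Gigena and Kaniewski [3] study how the optimal measurements vary when the inputs are biased.

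The closest mechanism is due to Chaturvedi [4], who treats finite prediction problems. There, if two optimal classical answer tables tie on a sample of positive probability and some question breaks the tie, superposing the two indices and tilting the measurement gives an advantage. Our readout is of this kind. In our setting such ties have probability zero, so that first-order gain vanishes. We replace it by a divergent second-order gain from near-ties, and we derive the existence of these near-ties from the covariances.

**Limits on quantum memory.** Frenkel and Weiner [5] show that a quantum system read by a fixed measurement is no better than a classical system of the same dimension. Pretty-good-measurement arguments give factor-two bounds on the benefit of choosing the measurement late, in communication [6] and in Bayesian estimation [7]. We ask when the benefit is nonzero.

**Geometry of quantizers.** We use standard facts on optimal codebooks and Zador's theorem [8]. Three further steps have precedents. The separation and covering estimates are of the type proved by Gruber [9]. Lemma A.6 adapts to nonperiodic sets the theorem of Agrell and Allen [10] that product lattices are not optimal quantizers. The classification uses the reflection symmetry between adjacent vertices of an inscribed polytope, as in Manecke and Sanyal [11]. We prove the versions that we need.

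## 3 Preliminaries

**Notation.** Let $M,K\ge2$. Context $\tau$ has probability $\pi_\tau>0$ and covariance $\Sigma_\tau\succeq0$, and it is independent of $w$. Write $\|x\|_\tau^2=x^\top\Sigma_\tau x$, $\bar\Sigma=\sum_\tau\pi_\tau\Sigma_\tau$, and $|x|$ for the Euclidean norm. The risk at $w$ of a scheme with outputs $\hat w_\tau$ is $\sum_\tau\pi_\tau\mathbb E\|w-\hat w_\tau\|_\tau^2$.

A law $P$ for $w$ is *regular* if it has a finite second moment and a density bounded away from zero on each compact set. Nondegenerate Gaussians are regular.

**Formats.** A *format* is a finite set of records, even in number. Record $a$ specifies an affine subspace $Y_{a\tau}$, possibly a single point, for each context. Put

$$\ell_{a\tau}(w)=\min_{y\in Y_{a\tau}}\|w-y\|_\tau^2,\qquad F_a=\sum_\tau\pi_\tau\ell_{a\tau},$$

$$\mathcal E_{\rm C}=\min_aF_a,\qquad \Delta^\infty=\mathcal E_{\rm C}-\sum_\tau\pi_\tau\min_a\ell_{a\tau}.$$

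We require that each subspace $Y_{a\tau}$ be used in all contexts by some record. There are two main examples.

- *Finite-precision scales.* Let $\mathcal A$ be a finite symmetric set of nonzero reals. A record is $(c,\alpha_1,\dots,\alpha_K)\in\{\pm1\}^M\times\mathcal A^K$ modulo global sign, and $Y_{a\tau}=\{\alpha_\tau c\}$. The record contains everything that is stored.
- *Real scales.* A record is a class $\pm c$, and $Y_{a\tau}=\mathbb Rc$. Scales are uncounted side information, as in [1]. Here $\mathcal E_{\rm C}$ and $\Delta^\infty$ are exactly the baseline and ideal gap of [1], and (D1) says $\Delta^\infty(w)>0$.

Group scales, zero-points and multi-bit weights also give formats.

## 4 Method: Tilted Readout

### 4.1 Encoding and measurement

A *tilted code* partitions the records into pairs and assigns each pair $(a,b)$ a context $\sigma$ and an angle $\theta$. These choices are fixed before $w$ is seen. The encoder stores the index of a pair classically, together with one qubit. Context $\sigma$ measures $\cos\theta\,Z+\sin\theta\,X$, where $X,Z$ are Pauli matrices. All other contexts measure $Z$. Outcome $+1$ selects $a$ and outcome $-1$ selects $b$.

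With $2^B$ records, the code occupies $B-1$ bits and one qubit. For finite-precision scales this is exactly the memory of the baseline, scales included. For real scales, a row assigned to a pair with $\theta\ne0$ keeps uncounted scales for both outcomes. Theorems 3 and 4 make no use of that allowance.

### 4.2 Single-shot risk

For a pair $(a,b)$ define

$$H=F_a-F_b,\qquad p=\pi_\sigma(\ell_{a\sigma}-\ell_{b\sigma}),\qquad q=H-p,\qquad t=\sin^2(\theta/2).$$

Let $n_\theta,n_0$ be the two measurement axes. A state with Bloch vector $r$ has risk

$$\tfrac12(F_a+F_b)+\tfrac12\,r\cdot(p\,n_\theta+q\,n_0).$$

Since $|p\,n_\theta+q\,n_0|^2=H^2-4tpq$, the best state has risk $\min(F_a,F_b)-G_t$, where

$$G_t=\tfrac12\Big(\sqrt{H^2-4tpq}-|H|\Big).\tag{1}$$

For $t>0$, this gain is positive exactly when $pq<0$, that is, when context $\sigma$ and the remaining contexts prefer different records. The encoder uses the best pair and the best state. If all angles are zero, the risk is $\mathcal E_{\rm C}$.

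## 5 Theoretical Guarantees

**Two obstructions.** We first explain why we change the code and average over rows.

**Proposition 1 (Informal).** The $S$-shot QRAQ risk is matched by $S$ classical bits per weight with public randomness. A quantum memory with one dimension per sign class cannot improve on the baseline at one row without losing at another. See Proposition A.2.

**Main separation.** After averaging, the shot condition (D2) is unnecessary.

**Theorem 1 (Informal: single-shot separation).** For every format and every regular weight law, some tilted code has strictly smaller expected risk than the optimal classical encoder if and only if $\Delta^\infty(w)>0$ for at least one $w$. The advantage survives sufficiently weak depolarizing noise. See Theorem A.3.

By the law of large numbers, a layer with many independent rows then has smaller total risk with probability tending to one. The hypothesis can be checked by inspecting the covariances.

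**Theorem 2 (Informal: classification).** Let $M\ge3$ and let the covariances be positive definite. For shared signs with real or sufficiently fine scales, the advantage exists if and only if the covariances are neither all proportional nor all diagonal. See Theorem A.4.

**Unrestricted classical codes.** Theorem 1, like the main theorem of [1], compares with a fixed format. The next result allows any classical encoder, context-dependent decoders, and public randomness. It therefore covers every scale granularity once the scale bits are counted.

**Theorem 3 (Informal: one qubit against any bit).** Assume $\bar\Sigma\succ0$ and a regular weight law with a finite moment of order above two. If the covariances are all proportional, $B$ qubits are no better than $B$ bits. Otherwise, $B-1$ bits and one qubit beat the optimal $B$-bit code by a fixed factor for all large $B$. For generic covariances this holds for all $B\ge1$. See Theorem A.5.

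**Gain proportional to the width.** Using a qubit for every weight makes the gain grow with $M$.

**Theorem 4 (Informal: one qubit per weight).** Let the weights be standard Gaussian and let $\Sigma_\pm=I\pm A$, where $A$ has zero diagonal, $\|A\|_{\rm op}\le1/6$ and $\|A\|_F^2\ge\varepsilon^2M$. For large $M$, product states, one single-qubit measurement per weight, and one fixed scale beat the real-scale baseline of [1] by at least $e^{-C/\varepsilon^2}M$. See Theorem A.8.

On this family the baseline risk is about $0.363M$, while single-shot QRAQ has risk above $0.56M$.

## 6 A Worked Example

Take $w\sim\mathcal N(0,I_2)$, $B=1$, and the equiprobable covariances $\Sigma_\pm=\begin{pmatrix}1&\pm r\\ \pm r&1\end{pmatrix}$ from [1], now allowing $r=1$. Since $\bar\Sigma=I$, the best classical code is the usual two-point Gaussian quantizer, with risk $2-2/\pi$.

Use the codewords $\pm\mu e_1$ and measure $\cos\varphi\,Z\pm\sin\varphi\,X$ in context $\pm$. Optimizing the state and $\mu$ gives the risk

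$$2-\Big(\mathbb E\sqrt{w_1^2\cos^2\varphi+r^2w_2^2\sin^2\varphi}\Big)^2.$$

By Lemma A.1, this is below $2-2/\pi$ for every $r>0$ and small $\varphi>0$. At $r=1$ and $\varphi=\pi/4$ it equals $2-\pi/4$, which is $10.9\%$ below the classical optimum.

## 7 Deployment Path and Limitations

**Realization.** A tilted code needs one state preparation and one measurement per row and query, followed by a classical lookup. It uses no entanglement. Equation (1) gives its gain on calibration data directly.

**Limitations.** Measurement consumes the state, so, as in [1], the guarantees are per query. The gains and noise tolerances can be small, and the constant in Theorem 3 comes from a compactness argument. Two bits with shared randomness simulate a qubit [12], so by Zador's theorem the high-rate relative gain from one qubit is at most $1-2^{-2/M}$. The gain in Theorem 4 does not decay with $M$, but it is measured against the shared-sign baseline only.

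## 8 Conclusion

In expectation over the weights, sign disagreement alone yields an advantage from one qubit read once. For positive definite covariances and $M\ge3$, the only exceptions are proportional and diagonal covariances. Against arbitrary classical codes at high rate, proportional covariances are the only exception.

## Appendix A. Full Proofs

### A.1 The gain from near-ties

Let $\Omega_{ab}=\{w:\min(F_a,F_b)=\mathcal E_{\rm C}\}$. By (1), tilting only the pair $(a,b)$ lowers the expected risk by at least $\int_{\Omega_{ab}}G_t\,dP$.

**Lemma A.1.** Let $P$ be a measure with $\int_{\Omega_{ab}}(1+|H|)\,dP<\infty$. Suppose that $|p|\ge\gamma>0$ on a set $T\subseteq\Omega_{ab}$ with $\int_T|H|^{-1}dP=\infty$. Then $\int_{\Omega_{ab}}G_t\,dP>0$ for all small $t>0$.

*Proof.* Where $pq\ge0$ we have $4pq\le H^2$, so $G_t/t\ge-|H|/2$, which is integrable. Where $pq<0$,

$$\frac{G_t}{t}=\frac{2|pq|}{\sqrt{H^2+4t|pq|}+|H|}\ \uparrow\ \frac{|pq|}{|H|}\qquad(t\downarrow0).$$

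On $T\cap\{|H|\le\gamma/2\}$ we have $pq=p(H-p)\le-\gamma^2/2$, and $|H|^{-1}$ still has infinite integral over this set. Monotone convergence gives $t^{-1}\int_{\Omega_{ab}}G_t\,dP\to\infty$. ∎

### A.2 Formal obstructions

**Proposition A.2.**

(a) For any signs and scales, a classical scheme with the same scales, $S$ bits per weight and public randomness has risk at most that of $S$-shot QRAQ.

(b) Let all $\Sigma_\tau\succ0$ and use real scales. Suppose that a scheme stores a state of dimension $2^{M-1}$ and obtains a sign class from a measurement depending only on $\tau$. If its risk is at most $\mathcal E_{\rm C}(w)$ for all $w$, then it equals $\mathcal E_{\rm C}(w)$ for all $w$.

*Proof.* (a) In context $\tau$, QRAQ estimates each target sign $b^{(\tau)}_j$ without bias and with variance $(K/\eta^2-1)/S$, where $\eta\le1$ is the depolarizing parameter. The estimates are independent across $j$ [1].

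For each classical bit assigned to weight $j$, draw an independent public uniform label $k\in[K]$ and store $b_j^{(k)}$. Context $\tau$ reads the bit as $K\mathbf 1\{k=\tau\}b_j^{(k)}$, which has mean $b_j^{(\tau)}$ and variance $K-1$. Averaging the $S$ readings gives the means and covariances of noiseless QRAQ, and hence the same risk.

(b) At $w=c\in\{\pm1\}^M$ the baseline risk is zero, so every context must return $\pm c$ with certainty. We thus have $2^{M-1}$ perfectly distinguishable states in dimension $2^{M-1}$. They form an orthonormal basis, and every context measures in that basis with the same labels. The risk at any $w$ is therefore an average of the $F_a(w)$. ∎

### A.3 Formal single-shot separation

**Theorem A.3.** For any format and any regular $P$, the following are equivalent.

1. $\Delta^\infty(w)>0$ for some $w$.
2. Some tilted code has expected risk strictly below $\mathbb E\,\mathcal E_{\rm C}$.

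In that case one tilted pair suffices. Moreover, there is $\eta_0<1$ such that the inequality survives depolarizing noise with parameter $\eta>\eta_0$.

*Proof.* Any scheme that outputs records has risk at least $\mathcal E_{\rm C}-\Delta^\infty$, so 2 implies 1. Now assume 1.

*Step 1: a row with disagreement.* The functions $\ell_{a\tau}$ and $F_a$ form a finite list of polynomials. Choose $w_0$ in the open set $\{\Delta^\infty>0\}$ so that distinct polynomials in this list take distinct values at $w_0$. Let $a_0$ minimize $F_a(w_0)$. It then minimizes $F_a$ on a neighborhood of $w_0$.

For some context $\sigma$, the record $a_0$ does not minimize $\ell_{a\sigma}(w_0)$. Let $a_1$ be a minimizer and put

$$L=\ell_{a_1\sigma},\qquad \mathcal I=\{a:\ell_{a\sigma}\equiv L\},\qquad D=\min_{a\in\mathcal I}F_a-\min_{b\notin\mathcal I}F_b.$$

Since $a_0\notin\mathcal I$, we have $D\ge0$ near $w_0$. Also $\ell_{b\sigma}(w_0)>L(w_0)$ for all $b\notin\mathcal I$.

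*Step 2: a path along which context $\sigma$ keeps its preference.* Let $y\in Y_{a_1\sigma}$ attain $L(w_0)$, and put $w_s=(1-s)w_0+sy$. For $b\notin\mathcal I$ and $s\in[0,1]$, the triangle inequality gives

$$\sqrt{\ell_{b\sigma}(w_s)}\ge\sqrt{\ell_{b\sigma}(w_0)}-s\sqrt{L(w_0)}>(1-s)\sqrt{L(w_0)}\ge\sqrt{L(w_s)}.\tag{2}$$

In particular, $F_b(y)>0$ for $b\notin\mathcal I$. Some record uses $Y_{a_1\sigma}$ in all contexts. That record belongs to $\mathcal I$ and has zero risk at $y$. Hence $D(y)<0$.

*Step 3: divergence.* Thicken the segment to a compact cylinder $T$ of parallel segments. If the cylinder is thin enough, $D\ge0$ at the start of each segment and $D<0$ at its end. By (2), we can also arrange that $\pi_\sigma(\ell_{b\sigma}-L)\ge\gamma>0$ on $T$ for all $b\notin\mathcal I$.

On each segment $D$ is Lipschitz and has a zero, so $1/|D|$ has infinite integral along it. Tonelli's theorem and regularity give $\int_T|D|^{-1}dP=\infty$.

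*Step 4: choosing the pair.* Cover $T$ by the finitely many sets $T_{ab}$ on which $a\in\mathcal I$ and $b\notin\mathcal I$ attain the two minima defining $D$. The integral diverges on one of these sets. On that set $H=D$ and $|p|\ge\gamma$, and $T_{ab}\subseteq\Omega_{ab}$.

Tilt this pair as in Lemma A.1, and pair the other records arbitrarily with angle zero. This proves 2. For the resulting code, the expected risk is a finite affine function of $\eta$, which proves the noise claim. ∎

### A.4 Formal classification

**Theorem A.4.** Let $M\ge3$ and all $\Sigma_\tau\succ0$. For shared signs with real scales, $\Delta^\infty\equiv0$ if and only if the $\Sigma_\tau$ are all proportional or all diagonal. There is $\delta>0$, depending on the contexts, such that the same equivalence holds for every finite scale set $\mathcal A$ that comes within $\delta$ of each point of $[-1/\delta,1/\delta]$.

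*Proof.* Proportional covariances have the same optimal outputs. For diagonal covariances, $\operatorname{sgn}(w)$ with a suitable scale is optimal in every context. Both statements hold for real scales and for every symmetric $\mathcal A$.

Suppose that the real-scale gap is positive at some $w$. Restricting the scales to $\mathcal A$ cannot lower the baseline, and for small $\delta$ it raises the ideal risk at $w$ by less than this gap. It therefore remains to treat real scales under the assumption $\Delta^\infty\equiv0$. It suffices to show that any two covariances, say $\Sigma_1$ and $\Sigma_2$, are proportional or both diagonal.

*Step 1: the decision cones coincide.* Let $Q_\tau$ be the convex hull of the points $c/\|c\|_\tau$, $c\in\{\pm1\}^M$. These points lie on an ellipsoid, so all are vertices. Let $N_\tau(c)$ be the cone of those $w$ for which $c/\|c\|_\tau$ maximizes $x\mapsto w^\top\Sigma_\tau x$ on $Q_\tau$. By Cauchy–Schwarz, $c$ lies in its interior. The loss of $\pm c$ is

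$$\|w\|_\tau^2-(w^\top\Sigma_\tau c)^2/\|c\|_\tau^2.$$

Thus $\pm c$ is optimal for $\tau$ exactly on $N_\tau(c)\cup-N_\tau(c)$, and it is the unique optimal class in the interior of $N_\tau(c)$.

Since $\Delta^\infty\equiv0$, the interior of $N_1(c)$ lies in $N_2(c)\cup-N_2(c)$. These two closed cones meet only at $0$. The interior of $N_1(c)$ is connected, omits $0$ and contains $c$, so it lies in $N_2(c)$. By symmetry, $N_1(c)=N_2(c)$. In particular, $Q_1$ and $Q_2$ have the same edge graph, which is connected.

*Step 2: the polytopes coincide.* For an edge $cc'$, put $v_\tau=c/\|c\|_\tau-c'/\|c'\|_\tau$. The common facet of the two cones has normal $\Sigma_\tau v_\tau$. Hence $\Sigma_1v_1$ and $\Sigma_2v_2$ are both parallel to one vector $n$. Since $v_\tau$ is $\Sigma_\tau$-orthogonal to $c/\|c\|_\tau+c'/\|c'\|_\tau$,

$$\frac{n^\top c}{\|c\|_\tau}+\frac{n^\top c'}{\|c'\|_\tau}=0\qquad(\tau=1,2).$$

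Here $n^\top c\ne0$, because $c$ is interior to its cone. So $\|c\|_1/\|c\|_2$ is constant along edges, and hence constant. After rescaling $\Sigma_2$, we have $Q_1=Q_2=:Q$ and $v_1=v_2$. Every edge direction of $Q$ is then an eigenvector of the diagonalizable matrix $\Sigma_1^{-1}\Sigma_2$.

*Step 3: a product structure.* Suppose that $\Sigma_1$ and $\Sigma_2$ are not proportional. Split $\mathbb R^M$ into one eigenspace and the sum of the others. Call these $E_1,E_2$, ordered so that $\dim E_1\ge2$, and let $\Pi_1,\Pi_2$ be the associated projections. Each edge is parallel to $E_1$ or to $E_2$.

A vertex maximizes a linear form $f$ exactly when $f\le0$ on all edge vectors leaving it. Such a vertex therefore also maximizes $f\circ\Pi_1$ and $f\circ\Pi_2$. Comparing support functions gives $Q=\Pi_1Q+\Pi_2Q$. The vertex set is thus $X_1+X_2$, where $X_i$ spans $E_i$ and has at least two points.

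*Step 4: all sign vectors have the same norm.* Take nonparallel $x,x'\in X_1$ and distinct $u,u'\in X_2$. The four vertices

$$x+u,\qquad x'+u',\qquad -(x+u'),\qquad -(x'+u)$$

are pairwise nonparallel and sum to zero. Write them as $a_kc_k$, with $c_k$ a sign vector and $a_k=1/\|c_k\|_1$. Each coordinate splits $\{1,2,3,4\}$ by sign into two parts with equal $a$-sum.

If a one-versus-three split occurred, no other split could be balanced, and three of the $c_k$ would coincide. So every split is two-versus-two. If the split with part $\{k,l\}$ never occurred, we would have $c_k=-c_l$. So all three such splits occur, which forces $a_1=a_2=a_3=a_4$.

Every $x\in X_1$ has a nonparallel partner in $X_1$. Varying $x,x',u,u'$ therefore shows that $c^\top\Sigma_1c=c^\top\Sigma_2c$ is constant on $\{\pm1\}^M$. The monomials $c_ic_j$ with $i<j$ and the constant function are linearly independent, so both matrices are diagonal. ∎

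### A.5 Formal separation from all classical codes

We compare three infima of the expected risk.

- $D_{\rm C}(B)$ ranges over $B$-bit classical codes with arbitrary context-dependent decoders and with public and private randomness.
- $D_{\rm T}(B)$ ranges over tilted codes with $2^B$ records, each a single vector used in all contexts.
- $D_{\rm Q}(B)$ ranges over $B$-qubit codes with a finite-outcome measurement and a decoder for each context.

**Theorem A.5.** Let $\bar\Sigma\succ0$ and $\mathbb E|w|^2<\infty$.

(a) If every $\Sigma_\tau$ is a multiple of $\bar\Sigma$, then $D_{\rm Q}(B)=D_{\rm C}(B)$ for all $B$.

(b) Otherwise there is $\kappa>0$, depending only on $(\pi_\tau,\Sigma_\tau)_\tau$, such that

$$\limsup_{B\to\infty}\frac{D_{\rm T}(B)}{D_{\rm C}(B)}\le1-\kappa$$

for every $P$ with a density and a finite moment of some order above two.

(c) Let $P$ be regular. If the matrices $\bar\Sigma^{-1}\Sigma_\tau$ have no common eigenvector, then $D_{\rm T}(B)<D_{\rm C}(B)$ for every $B\ge1$. For fixed $P$, $\pi$ and $\bar\Sigma$, this conclusion also holds for all covariance tuples outside a countable union of proper affine subspaces of the tuples with mean $\bar\Sigma$.

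When (b) and (c) both apply, $\sup_{B\ge1}D_{\rm T}(B)/D_{\rm C}(B)<1$.

A linear change of coordinates lets us assume $\bar\Sigma=I$. Given a classical message and the public randomness, the conditional mean of $w$ is an optimal output in every context. Hence

$$D_{\rm C}(B)=V_{2^B}(P),\qquad V_d(P):=\inf_{\#Y\le d}\int\operatorname{dist}(w,Y)^2\,dP.$$

We use two facts from [8, Theorems 4.1, 4.12 and 6.2].

- If $P$ has a density and a finite second moment, an optimal $Y$ exists. It has $d$ distinct points, each the centroid of its Voronoi cell.
- (Zador's theorem.) Let $f\ge0$ satisfy $\int(1+|w|^{2+\epsilon})f<\infty$ for some $\epsilon>0$, and put $\beta=M/(M+2)$. Then $\|f\|_\beta:=(\int f^\beta)^{1/\beta}$ is finite and

$$d^{2/M}V_d(f)\to\zeta_M\|f\|_\beta,\qquad 0<\zeta_M<\infty.\tag{3}$$

Call two codewords *adjacent* if their Voronoi cells share a facet. For the pair $(y,y')$ with $v=y'-y$ and midpoint $m$, we have $H=2v^\top(w-m)$ and $p=2\pi_\sigma(\Sigma_\sigma v)^\top(w-m)$. If $v$ is not an eigenvector of $\Sigma_\sigma$, then $p\ne0$ at some relative interior point of the facet. A small ball about that point satisfies the hypothesis of Lemma A.1. This proves the following.

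> **Facet criterion.** If $y,y'$ are adjacent and $y'-y$ is not an eigenvector of $\Sigma_\sigma$, then $G_t$ has positive integral over their two cells for small $t>0$. This holds for regular $P$, and for Lebesgue measure when the cells are bounded.

For part (b) we need many such facets. A set $Y$ is *Delone* if its pairwise distances are bounded below by a positive constant and $\operatorname{dist}(\cdot,Y)$ is bounded. It is *stable* if

$$\int\big(\operatorname{dist}(w,Y')^2-\operatorname{dist}(w,Y)^2\big)\,dw\ge0$$

whenever $Y'$ is obtained by moving finitely many points of $Y$. The integrand has bounded support.

**Lemma A.6.** Let $\mathbb R^M=E_1\oplus E_2$ be an orthogonal splitting into nonzero subspaces. Every stable Delone set has adjacent points whose difference lies outside $E_1\cup E_2$.

*Proof.* Suppose that $Y$ has no such pair.

*Step 1: $Y$ is a product.* The nearest-point map is constant on the cells of a locally finite polyhedral tessellation. Its $E_1$-component jumps only across facets with normal in $E_1$, so its distributional derivatives along $E_2$ vanish. The same holds with the indices exchanged. The map is therefore $(x,u)\mapsto(\phi_1(x),\phi_2(u))$ almost everywhere. The values that it takes on sets of positive measure form a product, so $Y=Y_1\times Y_2$ with each $Y_i$ Delone.

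*Step 2: sliding one layer.* Fix $z\in Y_2$ and $s\in E_1\setminus\{0\}$, with $4|s|$ below the separation of $Y_1$. Obtain $Y_1'$ from $Y_1$ by adding $s$ to all points of norm at most $R$. Obtain $Y'$ by replacing the layer $Y_1\times\{z\}$ with $Y_1'\times\{z\}$. Put

$$g=\operatorname{dist}(\cdot,Y_1)^2,\qquad \xi=\operatorname{dist}(\cdot,Y_1')^2-g,\qquad k(u)=\operatorname{dist}(u,Y_2\setminus\{z\})^2-|u-z|^2.$$

The change in squared distance at $(x,u)$ is $\min(\xi(x),k(u))-\min(0,k(u))$. Its integral over $u$ is $\Phi(\xi(x))$, where

$$\Phi(\xi)=\int_0^\xi U(\lambda)\,d\lambda,\qquad U(\lambda)=\operatorname{vol}\{k>\lambda\}.$$

The function $k$ is continuous, positive at $z$, and tends to $-\infty$ at infinity. So $U$ is finite and nonincreasing, and $U(\lambda)>U(0)$ for $\lambda<0$. Consequently, for some $\omega>0$ independent of $R$,

$$\Phi(\xi)\le U(0)\,\xi-\omega\,\mathbf 1\{\xi\le-|s|^2/2\}.$$

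*Step 3: the interior gain exceeds the boundary cost.* Let $m=\dim E_1$. The functions $g$ and $\xi$ are bounded uniformly in $R$. For a constant $C$, we have $\xi(x)=g(x-s)-g(x)$ when $|x|\le R-C$, and $\xi(x)=0$ when $|x|\ge R+C$. Hence $\int\xi=O(R^{m-1})$.

On the ball of radius $|s|/4$ about each shifted point, $\xi\le|s|^2/16-9|s|^2/16=-|s|^2/2$. These balls are disjoint, and their number is at least a constant times $R^m$. Thus $\int\Phi(\xi(x))\,dx<0$ for large $R$, contradicting stability. ∎

**Lemma A.7.** Suppose that some $\Sigma_\sigma$ is not scalar. There is $\kappa>0$ such that, for the uniform law on $[0,1]^M$ and all large even $d$, a tilted code with $d$ vectors has expected risk at most $(1-\kappa)V_d$.

*Proof.* Let $Y_d$ be an optimal codebook and $h=d^{-1/M}$. The positive constants $c,C$ below do not depend on $d$.

*Step 1: covering and separation.* By the centroid property, deleting a codeword $y$ costs at most $\operatorname{vol}(\text{cell of }y)\,|y-y'|^2$, for any other codeword $y'$. Inserting a point of the cube at distance $\rho$ from $Y_d$ gains at least $c\rho^{M+2}$, as one sees by integrating over the ball of radius $\rho/4$ about it. This bound remains valid after a deletion.

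At least $d/2$ cells have volume at most $2/d$, and two of their codewords lie within $Ch$ of each other. So some deletion costs at most $Ch^{M+2}$, and optimality forces $\rho\le Ch$ throughout the cube. It follows that every cell has volume at most $Ch^M$ and that $V_d\le Ch^2$.

A volume count gives a point with $\rho\ge ch$. Every deletion must therefore cost at least $ch^{M+2}$, so distinct codewords are at least $ch$ apart.

*Step 2: limits are stable.* Let $d_n\to\infty$ and $x_n\in[1/4,3/4]^M$. By Step 1, a subsequence of the sets $(Y_{d_n}-x_n)/h_n$ converges locally to a Delone set $Y$. Suppose that moving finitely many points improved $Y$. Apply the same displacements to the corresponding points of the approximating sets. The changes in squared distance have a common bounded support and converge uniformly. The move would thus improve $Y_{d_n}$ for large $n$, which is impossible. So $Y$ is stable.

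*Step 3: useful pairs occur everywhere.* We claim that there are $R,\gamma>0$ with the following property for all large $d$. Within distance $Rh$ of each $x\in[1/4,3/4]^M$ there are two codewords for which some $G_t$ has integral at least $\gamma h^{M+2}$ over their two cells.

Otherwise, choose counterexamples with $R=n$, $\gamma=1/n$ and $d_n\ge n$, and pass to a limit $Y$ as in Step 2. Apply Lemma A.6 with $E_1$ an eigenspace of $\Sigma_\sigma$. All eigenvectors of $\Sigma_\sigma$ lie in $E_1\cup E_1^\perp$, so the facet criterion gives a pair in $Y$ and a value of $t$ with positive integral.

The cells of the approximating pairs are uniformly bounded, and their indicators converge almost everywhere. The functions $G_t$ converge locally uniformly. Hence the integrals converge to this positive value. Undoing the rescaling multiplies them by $h_n^{M+2}$, which contradicts the choice of the counterexamples.

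*Step 4: adding the gains.* Choose at least $cd$ disjoint closed balls of radius $Rh$ with centers in $[1/4,3/4]^M$. Tilt one useful pair from each ball, and pair the remaining codewords with angle zero. The cells of different pairs overlap only in null sets, so the total gain is at least $cd\cdot\gamma h^{M+2}=c\gamma h^2$. Since $V_d\le Ch^2$, the lemma follows. ∎

*Proof of Theorem A.5.*

(a) Write $\Sigma_\tau=\lambda_\tau I$, so that $\sum_\tau\pi_\tau\lambda_\tau=1$. The risk is a convex combination of the Euclidean risks of the $K$ measurements. It is therefore at least the Euclidean risk of one fixed measurement.

The theorem of [5] states that, for finitely many states in dimension $d$ and one finite-outcome measurement, the outcome probabilities can be reproduced by a $d$-valued classical message with public randomness. Approximate the encoding uniformly by one that uses finitely many states. This changes the risk arbitrarily little, because there are finitely many outputs and $\mathbb E|w|^2<\infty$. Thus $D_{\rm Q}\ge D_{\rm C}$. The reverse inequality follows by storing a codeword index in a basis state.

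(b) Let $f$ be the density of $P$. Choose nonnegative step functions $f_n$, each constant on finitely many disjoint cubes and zero elsewhere, with $f_n^\beta\to f^\beta$ in $L^1$ and almost everywhere. Put $r_n=(f-f_n)_+$. Then $\|f_n\|_\beta\to\|f\|_\beta$, and $\|r_n\|_\beta\to0$ by dominated convergence.

Fix $n$ and $\delta\in(0,1)$, and write $f_n=\sum_ia_i\mathbf 1_{Q_i}$ with $a_i>0$. Out of $d=2^B$ records, assign to $Q_i$ an even number

$$d_i\sim(1-\delta)\,d\,\frac{a_i^\beta\operatorname{vol}(Q_i)}{\int f_n^\beta},$$

and use a rescaled code from Lemma A.7. By (3), its risk integrated over $Q_i$ is at most

$$(1-\kappa+o(1))\,\zeta_M\operatorname{vol}(Q_i)^{1+2/M}d_i^{-2/M}.$$

Use the remaining records for an optimal classical codebook for $r_n$, paired with angle zero. The encoder selects the best pair overall, so its risk is pointwise at most that of each component code. Since $f\le f_n+r_n$,

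$$\limsup_{B\to\infty}d^{2/M}D_{\rm T}(B)\le(1-\kappa)(1-\delta)^{-2/M}\zeta_M\|f_n\|_\beta+\delta^{-2/M}\zeta_M\|r_n\|_\beta.$$

Let $n\to\infty$, then $\delta\to0$, and compare with (3).

(c) For each $B$, fix an optimal codebook and the difference $v_B$ of an adjacent pair. These choices depend only on $P$ and $\bar\Sigma$. The facet criterion gives $D_{\rm T}(B)<D_{\rm C}(B)$ unless $v_B$ is an eigenvector of every $\Sigma_\tau$. Since $M,K\ge2$, this exceptional condition defines a proper affine subspace of the tuples with mean $I$. There are countably many $B$. ∎

### A.6 Formal separation with one qubit per weight

**Theorem A.8.** There is an absolute constant $C$ such that the following holds for every $\varepsilon>0$ and all $M\ge M_0(\varepsilon)$. Let $w\sim\mathcal N(0,I_M)$, $\pi_\pm=1/2$ and $\Sigma_\pm=I\pm A$. Assume that $A$ is symmetric with zero diagonal, $\|A\|_{\rm op}\le1/6$ and $\|A\|_F^2\ge\varepsilon^2M$.

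Then there are an angle $\varphi=\varphi(\varepsilon)$ and an encoding of $w$ into $M$ unentangled qubits with this property. If context $\pm$ measures $\cos\varphi\,Z\pm\sin\varphi\,X$ once on each qubit and multiplies the outcomes by $\sqrt{2/\pi}$, the expected risk is at most

$$\mathbb E\,\mathcal E_{\rm C}-e^{-C/\varepsilon^2}M,$$

where $\mathcal E_{\rm C}$ is the shared-sign baseline with real scales.

*Proof.* Put $\mu_0=\sqrt{2/\pi}$, $v=1-\mu_0^2$ and $s=\operatorname{sgn}(w)$. The density of $|w_j|$ is at most $\mu_0$, and $\mathbb E|w_j|=\mu_0$. All error terms below are uniform in $A$.

*Step 1: locating the classical scales.* Write the two scales as $\mu\pm\delta$, with $\mu\ge0$ without loss of generality. For a sign vector $c$ and $e=w-\mu c$, the risk is

$$F=|e|^2+\delta^2M-2\delta\,c^\top Ae.$$

Let $\hat\mu=M^{-1}\sum_j|w_j|$ and $\hat v=|w|^2/M-\hat\mu^2$. Then $|e|^2\ge|w-\mu s|^2=M(\hat v+(\mu-\hat\mu)^2)$. At a minimizer, $\delta=c^\top Ae/M$ and $\frac{35}{36}|e|^2\le F\le M\hat v$. Hence both $(\mu-\hat\mu)^2$ and $\delta^2$ are at most $\hat v/35$. By the law of large numbers, $\mu\in[2/3,1]$ and $|\delta|\le1$ with probability tending to one.

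*Step 2: changing signs gains only $o(M)$.* Let $z=c-s$, let $T$ be its support, and put $g=A(w-2\mu s)$. Then

$$|e|^2=|w-\mu s|^2+4\mu\sum_{j\in T}|w_j|,\qquad c^\top Ae=s^\top A(w-\mu s)+z^\top g-\mu z^\top Az.$$

Since $|z^\top Az|\le\frac23\,\#T$, in the parameter range of Step 1 we obtain

$$F\ge M\hat v+\delta^2M-2|s^\top Aw|-2|s^\top As|-\Psi(\mu,|\delta|),\tag{4}$$

where

$$\Psi(\mu,\delta)=4\sum_j\big(\delta(|g_j|+\mu/3)-\mu|w_j|\big)_+.$$

Because $A$ has zero diagonal, $s^\top Aw$ and $s^\top As$ have second moments at most $2\|A\|_F^2=O(M)$. For the same reason, $g_j$ is independent of $w_j$. Moreover,

$$\mathbb Eg_j^2\le(1-4\mu\mu_0+4\mu^2)/36\le\mu^2/9.$$

Using $\mathbb E(x-\mu|w_j|)_+\le\mu_0x^2/(2\mu)$ for fixed $x\ge0$, we get $\mathbb E\Psi\le\frac89\mu_0\mu\,\delta^2M\le\delta^2M$.

For fixed $(\mu,\delta)$, the function $\Psi$ is convex and $O(\sqrt M)$-Lipschitz in the independent triples $\xi_j=(w_j,s_j,|w_j|)$. By convexity, replacing $\xi_j$ with an independent copy $\xi_j'$ decreases $\Psi$ by at most $|\nabla_j\Psi|\,|\xi_j-\xi_j'|$, where $\nabla\Psi$ is a subgradient. The Efron–Stein inequality therefore gives

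$$\operatorname{Var}\Psi\le O(M)\,\mathbb E\max_j|\xi_j-\xi_j'|^2=O(M\log M).$$

In addition, $\Psi$ is $O(M+\sqrt M|w|)$-Lipschitz in $(\mu,\delta)\in[2/3,1]\times[0,1]$. Applying the variance bound on an arbitrarily fine fixed net gives $\mathbb E\sup_{\mu,\delta}|\Psi-\mathbb E\Psi|=o(M)$. Use (4) on the event of Step 1, and $F\ge0$ outside it, to conclude that

$$\mathbb E\,\mathcal E_{\rm C}\ge vM-o(M).\tag{5}$$

*Step 3: the states.* Put $u=\sin\varphi\in(0,1)$, $f=A(w-\mu_0s)$ and $\lambda_j=\mathbb E|f_j|\le1$. Give qubit $j$ the Bloch $X$-component

$$x_j=\frac{u\lambda_j\operatorname{sgn}(f_j)}{2|w_j|}\,\mathbf 1\{|w_j|\ge u\}\in[-\tfrac12,\tfrac12]$$

and the $Z$-component $s_j\sqrt{1-x_j^2}$. The outcome means in context $\pm$ are $m\pm ux$, where $m_j=s_j\sqrt{(1-u^2)(1-x_j^2)}$. In particular, $|s_j-m_j|\le u^2+x_j^2$.

The outcomes are independent given $w$, and $A$ has zero diagonal. The risk at $w$ is therefore

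$$|w-\mu_0s|^2+2\mu_0w^\top(s-m)-2\mu_0u\,x^\top f-2\mu_0^2u\,x^\top A(s-m).\tag{6}$$

*Step 4: the logarithmic gain.* Let $\Lambda=\sum_j\lambda_j^2$ and $L=\mathbb E[\mathbf 1\{|w_1|\ge u\}/|w_1|]$. Since $f_j$ is independent of $w_j$,

$$\mathbb E\,w^\top(s-m)\le\mu_0u^2M+\tfrac14u^2L\Lambda,\qquad \mathbb E\,x^\top f=\tfrac12uL\Lambda,\qquad \mathbb E|x|^2\le uM.$$

Also $|s-m|\le u^2\sqrt M+|x|$ and $|x|\le\sqrt M$, so $\mathbb E|x^\top A(s-m)|\le2uM$. Since $6\mu_0^2<4$, the expectation of (6) is at most

$$vM+4u^2M-\tfrac12\mu_0u^2L\Lambda.$$

We have $L\ge\mu_0e^{-1/2}\ln(1/u)$. The variables $w_k-\mu_0s_k$ are independent and identically distributed, symmetric, and have a finite fourth moment. Hence $\mathbb Ef_j^4=O((\mathbb Ef_j^2)^2)$. Hölder's inequality gives $\lambda_j^2\ge(\mathbb Ef_j^2)^3/\mathbb Ef_j^4$ whenever $f_j\not\equiv0$, so $\Lambda$ is at least a constant times $\|A\|_F^2$.

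Thus, for an absolute constant $c_1>0$, the expected risk is at most

$$M\big(v+4u^2-c_1\varepsilon^2u^2\ln(1/u)\big).$$

Choose $u=\exp(-5/(c_1\varepsilon^2))$, so that this bound equals $M(v-u^2)$. By (5), the gap is at least $u^2M/2$ for all $M\ge M_0(\varepsilon)$. The hypotheses force $\varepsilon\le1/6$, so the factor $1/2$ can be absorbed into $C$. ∎

For comparison, the single-shot QRAQ risk in either context is at least

$$\min_{b,\mu}\big(\|w-\mu b\|_\pm^2+\mu^2M\big)\ge\tfrac56\big(|w|^2-M\hat\mu^2/2\big).$$

The right side has mean $\big(\frac56(1-1/\pi)+o(1)\big)M$, which gives the figure quoted after Theorem 4.
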